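\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,graphicx}
\usepackage{algorithm,algpseudocode}
\allowdisplaybreaks
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\df}{\operatorname{df}}
\newcommand{\Step}{\operatorname{Step}}
\newcommand{\ii}{\mathrm i}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sqn}[1]{\|#1\|^2}

\begin{document}
\title{Beyond the $\sqrt M$ Barrier: The Harmonic Mean of the Spectrum Governs Communication in Distributed Variational Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Beyond the $\sqrt M$ Barrier for Distributed Variational Inequalities}
\institute{}
\maketitle

\begin{abstract}
Large variational inequalities are solved on many devices, where communication is the main cost. For $M$ devices with $\delta$-related operators and a $\mu$-strongly monotone average, the best methods that combine compression and data similarity send about $\delta/(\sqrt M\mu)$ vectors per device. We show that this is the extreme case of a finer law. Let $\bar\mu\ge\mu$ be, roughly, the harmonic mean of the moduli of the eigenvalues of the Jacobian. We give a method for general nonlinear composite problems that halves the error with
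\[
\tilde O\Big(1+\frac{\delta^2}{M\mu\max\{\bar\mu,\delta/\sqrt M\}}\Big)
\]
bits per coordinate per device. In high dimension no protocol has a better rate, up to logarithms. For bilinear games with a Gaussian matrix of norm $L$, both known savings are squared: compression saves a factor $M$ instead of $\sqrt M$, and similarity saves $(L/\delta)^2$ instead of $L/\delta$.
\end{abstract}

\section{Introduction}

A variational inequality asks for a point at which a vector field is balanced by a constraint or a regularizer. Convex minimization, zero-sum games and fixed point equations all have this form \cite{fp,bc}, and it is a common language for adversarial training \cite{gidel}. The standard solver is \texttt{Extra Gradient} \cite{korp}.

In applications the operator is often an average over $M$ devices, and most of the time goes to messages from the devices to a server. One remedy is to compress these messages. Another is to use the resemblance between local operators, measured by a constant $\delta$ that can be far below the Lipschitz constant $L$. Beznosikov and Gasnikov \cite{bg} asked what the two remedies achieve together. They showed that a factor $\sqrt M$ from compression and a factor $L/\delta$ from similarity multiply, up to an additive term that was later removed \cite{pillars,svogs}. In the worst case, the resulting estimate cannot be improved by sampling devices or coordinates \cite{pillars}.

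That estimate treats all operators with the same constants alike. We ask which operators are really this expensive, and what the others cost.

\paragraph{}\hspace{-0.2cm}\textbf{Our contribution and related works.}
The answer is given by one more constant, $\bar\mu$. While $\mu$ describes the flattest direction of the operator, $\bar\mu$ describes an average direction. Our results are the following (see Table~\ref{tab}).
\begin{itemize}
\item A new method, \texttt{Multiscale MASHA}, improves the leading term of the best known estimate by the factor $\sqrt M\bar\mu/\delta$ whenever this factor exceeds one, and otherwise matches it, up to logarithms. It needs $\tilde O(\delta/\mu)$ rounds. It allows nonlinear, nondifferentiable operators and arbitrary convex regularizers (Theorem~\ref{th:upper}, Corollary~\ref{cor}).
\item In high dimension this rate is optimal up to logarithms for every value of $\bar\mu$, among protocols with arbitrary encodings and unlimited local computation (Theorem~\ref{th:lower}).
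\item A Gaussian perturbation of size $\sigma$ gives any bilinear game $\bar\mu=\tilde\Omega(\sigma)$ (Proposition~\ref{prop}). For such games the $\sqrt M$ barrier therefore disappears under perturbations well above $\delta/\sqrt M$.
\end{itemize}

\begin{table}[t]
\centering
\caption{Information sent per device, in units of $d$ numbers for earlier methods and $d$ bits for ours. Constants and logarithms are omitted. The last column uses the scaling adopted in \cite{bg} for $b$ samples per device.
\emph{Notation:} $\mu_*=\max\{\bar\mu,\delta/\sqrt M\}$; the other constants are defined in Section~\ref{sec:as}.}
\label{tab}
\renewcommand{\arraystretch}{1.7}
\resizebox{\linewidth}{!}{
\begin{tabular}{|c|c|c|c|}
\hline
\textbf{Method}&\textbf{Reference}&\textbf{Information}&\textbf{If $\delta\sim\frac L{\sqrt b}$, $\bar\mu\sim L$}\\\hline
\texttt{Extra Gradient}&\cite{korp}&$\frac L\mu$&$\frac L\mu$\\\hline
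\texttt{SMMDS}&\cite{smmds}&$1+\frac\delta\mu$&$1+\frac1{\sqrt b}\cdot\frac L\mu$\\\hline
\texttt{MASHA}&\cite{masha}&$1+\frac L{\sqrt M\mu}$&$1+\frac1{\sqrt M}\cdot\frac L\mu$\\\hline
\texttt{Optimistic MASHA}&\cite{bg}&$1+\frac L{M\mu}+\frac\delta{\sqrt M\mu}$&$1+\big[\frac1M+\frac1{\sqrt{Mb}}\big]\frac L\mu$\\\hline
\texttt{Three Pillars}, \texttt{SVOGS}&\cite{pillars,svogs}&$1+\frac\delta{\sqrt M\mu}$&$1+\frac1{\sqrt{Mb}}\cdot\frac L\mu$\\\hline
\texttt{Multiscale MASHA}&Corollary~\ref{cor}&$1+\frac{\delta^2}{M\mu\mu_*}$&$1+\frac1{Mb}\cdot\frac L\mu$\\\hline
Lower bound&Theorem~\ref{th:lower}&$1+\frac{\delta^2}{M\mu\mu_*}$&$1+\frac1{Mb}\cdot\frac L\mu$\\\hline
\end{tabular}}
\end{table}

Compression \cite{qsgd} and similarity \cite{dane} were first studied for minimization, and were combined there through permutation compressors \cite{permk}. The compressed methods for variational inequalities \cite{masha,bg,pillars} build on the variance reduction of \cite{am}. They measure a compression error by its squared norm only.

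Finer effects of the spectrum are known for minimization. The bounds of \cite{core} use Gaussian sketches and the trace of the Hessian, so they help when few eigenvalues are \emph{large}. Ours help when few are \emph{small}. Closer to us, \cite{pd} expresses the limiting variance of compressed stochastic least squares through the inverse Hessian and the covariance of the compressor. The amplification of noise by long-memory methods on quadratics is studied in \cite{yar}.

Our method uses one-bit Gaussian measurements \cite{pv}, nested control variates \cite{snvrg}, Lookahead averaging \cite{look} and Stein's identity \cite{stein}. The new step is an inequality (Lemma~\ref{lem:key}) that charges each compression error to the resolvent at the time scale on which that error persists, without linearizing the operator.

Lower bounds for arbitrary messages go back to \cite{tl}. Those of \cite{ak} do not grow with the condition number. Our proof tests a protocol against a determinant. Childs \cite{childs} uses determinantal tests, also through the Cayley operator, for quantum matrix-vector queries.

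\section{Problem setup and assumptions}

\subsection{Variational inequality}

Let $g:\R^d\to\R\cup\{+\infty\}$ be proper, closed and convex, and let $F=\frac1M\sum_{m=1}^MF_m$ with $F_m:\R^d\to\R^d$. We look for $z^*$ such that
\begin{equation}\label{eq:VI}
\ip{F(z^*)}{z-z^*}+g(z)-g(z^*)\ge0\quad\text{for all }z\in\R^d.
\end{equation}
Equivalently, $0\in T(z^*)$, where $T=F+\partial g$.

Device $m$ knows $F_m$ and $g$. As in \cite{pillars}, device 1 is the server, and only messages to the server are counted. Broadcasts, local computation and shared randomness are free. In a general \emph{protocol} the server repeatedly selects a device, which replies with one bit. This bit is any measurable function of the device's operator, the earlier messages and the randomness. A bound on the number of bits must hold in every run.

\subsection{Examples}

\textbf{Example 1 [Minimization].} For $F=\nabla f$ with $f$ convex, the solutions of \eqref{eq:VI} are the minimizers of $f+g$.

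\smallskip\noindent
\textbf{Example 2 [Saddle points].} Let $f(x,y)$ be convex-concave, $F=(\nabla_xf,-\nabla_yf)$ and $g=g_1(x)+g_2(y)$. Then \eqref{eq:VI} describes the saddle points of $f+g_1-g_2$.

\subsection{Assumptions}\label{sec:as}

The first three assumptions are those of \cite{bg}.

\begin{assumption}[Lipschitzness]\label{as:L}
$\|F(u)-F(v)\|\le L\|u-v\|$ for all $u,v$.
\end{assumption}
\begin{assumption}[Strong monotonicity]\label{as:mu}
$\ip{F(u)-F(v)}{u-v}\ge\mu\sqn{u-v}$ for all $u,v$, where $\mu>0$.
\end{assumption}
\begin{assumption}[$\delta$-relatedness]\label{as:delta}
Every $F_m-F$ is $\delta$-Lipschitz.
\end{assumption}

The constant $L$ will not enter our bounds. Increasing $\delta$ if necessary, we take $\delta\ge\mu$. Put $D_m=F_m-F_1$ and $D=F-F_1$. These maps are $2\delta$-Lipschitz and $\delta$-Lipschitz, respectively.

The resolvent $J_\eta=(I+\eta T)^{-1}$ is defined on all of $\R^d$ and is firmly nonexpansive \cite{bc}:
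\begin{equation}\label{eq:firm}
\sqn{J_\eta(x)-J_\eta(x')}\le\ip{J_\eta(x)-J_\eta(x')}{x-x'}.
\end{equation}
Hence it is differentiable almost everywhere. As in statistics, we call
\[
\df(\eta)=\operatorname*{ess\,sup}_x\ \tr\nabla J_\eta(x)\in[0,d]
\]
its number of \emph{degrees of freedom}. It counts the directions that an implicit step of length $\eta$ does not suppress.

\begin{assumption}[Mean monotonicity]\label{as:bar}
$\df(\eta)\le\dfrac d{\eta\bar\mu}$ for all $\eta>0$, where $\bar\mu\ge\mu$.
\end{assumption}

This excludes no problem: $J_\eta$ is $(1+\eta\mu)^{-1}$-Lipschitz, so $\bar\mu=\mu$ is always valid. There are two simple ways to obtain larger values.

First, let $g=0$ and $F\in C^1$, and let $\lambda_i(z)$ be the eigenvalues of $\nabla F(z)$. They have positive real parts, so
\begin{equation}\label{eq:harm}
\eta\df(\eta)=\sup_z\tr\big(\eta^{-1}I+\nabla F(z)\big)^{-1}\le\sup_z\sum_{i=1}^d\frac1{|\lambda_i(z)|}.
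\end{equation}
Thus $\bar\mu$ can be the infimum over $z$ of the harmonic mean of the $|\lambda_i(z)|$. For example, let $S$ be the shift of coordinates and $0<\mu<1$. The chain operator $F(z)=z-(1-\mu)Sz$ is $\mu$-strongly monotone, with $L\le2$ and $\bar\mu=1$.

Second, let $g$ be arbitrary and $\ip{F(u)-F(v)}{u-v}\ge\ip{P(u-v)}{u-v}$ for some $P\succ0$. Then $A=\nabla J_\eta(x)$ satisfies $\ip{Av}v\ge\ip{(I+\eta P)Av}{Av}$. By Cauchy--Schwarz, $\ip{Av}v\le\ip{(I+\eta P)^{-1}v}v$, so $\bar\mu=d/\tr P^{-1}$ is valid. A $\mu_x$-strongly convex, $\mu_y$-strongly concave saddle problem therefore has $\bar\mu=d/(d_x/\mu_x+d_y/\mu_y)$.

\section{Main part}

\texttt{Multiscale MASHA} is given in Algorithm~\ref{alg}. Its parameters are
\begin{equation}\label{eq:par}
\ell=\Big\lceil\log_2\frac{2\delta}\mu\Big\rceil,\quad
\gamma=\frac1{32\ell},\quad
\beta=\frac{\gamma^2}{40},\quad
\eta_j=\frac1{16\delta}\Big(\frac2{1+\gamma}\Big)^j,
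\end{equation}
and $j_*$ is the least $j\ge0$ with $\eta_j\mu\ge\gamma$. The server uses its own resolvent $J^{\rm loc}=(I+\eta_0(F_1+\partial g))^{-1}$. This is well defined because $I+\eta_0F_1$ is strongly monotone. It needs no communication, and we assume that it is computed exactly.

To \emph{round a vector to accuracy $\omega$} means to round each coordinate, randomly and without bias, to a neighboring multiple of $\omega/\sqrt d$. The error has norm at most $\omega$. If both sides know a bound $\rho$ on the norm of the vector, a volume count shows that the result takes $O(d\log(2+\rho/\omega))$ bits.

\begin{algorithm}[t]
\caption{\texttt{Multiscale MASHA}}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $z^0$, bounds $R\ge\|z^0-z^*\|$ and $\zeta\ge\max_m\|D_m(z^0)\|$, number $K$
\State $\omega_0=\mu R$; device $m$ sends $v_m$, a rounding of $D_m(z^0)$ to accuracy $\omega_0$
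\For{$k=0,\dots,K-1$}
\State $z^{k+1}=\Step\big(j_*,z^k,\frac1M\sum_mv_m\big)$
\State $\omega_{k+1}=\frac\mu{12\delta}\big(\omega_k+2\delta\|z^{k+1}-z^k\|\big)$
\State Device $m$ sends $D_m(z^{k+1})-v_m$ rounded to accuracy $\omega_{k+1}$\label{ln:sync}
\State Device $m$ and the server add this message to $v_m$
\EndFor
\Statex
\Function{Step}{$j,w,h$}\Comment{run by the server; $h$ estimates $D(w)$}
\If{$j=0$}
\State $u_0=w$, \ $h_0=h$, \ $u_1=J^{\rm loc}(w-\eta_0h_0)$
\For{$i=1,\dots,\ell$}
\State $h_i=h_{i-1}+Q_{\eta_0}(u_i,u_{i-1})$, \ $u_{i+1}=J^{\rm loc}(w-\eta_0h_i)$
\EndFor
\State \Return $u_{\ell+1}$
\EndIf
\State $w_1=\Step(j-1,w,h)$
\State $w_2=\Step\big(j-1,w_1,h+Q_{\eta_{j-1}}(w_1,w)\big)$
\State \Return $(w_2+\gamma w)/(1+\gamma)$
\EndFunction
\end{algorithmic}
\end{algorithm}

A call at level $j$ imitates an implicit step of length $\eta_j$. It makes two steps of the previous level and then moves slightly back towards its starting point. In this way negative momentum acts on every time scale. Between the two steps, the estimate of $D$ is updated by a compressed difference $Q_\eta(u,v)\approx D(u)-D(v)$.

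\begin{definition}[Compressor]\label{def:Q}
The server broadcasts $u$, $v$ and $F_1(u)-F_1(v)$. Device $m$ forms $a_m=D_m(u)-D_m(v)$, whose norm is at most $\rho=2\delta\|u-v\|$. If $u=v$, then $Q_\eta(u,v)=0$. Otherwise $Q_\eta(u,v)$ is the cheaper of two estimates, computed with fresh randomness.

$\bullet$ \textbf{Signs.} Let $n_\eta=1+\lfloor16\pi\eta^2\delta^2\df(\eta)/\beta\rfloor$. Independently for $i=1,\dots,n_\eta$, the server draws a uniform index $m$ and $s_i\sim\mathcal N(0,I)$. Device $m$ replies with a random $\chi_i\in\{\pm1\}$ of mean $\rho^{-1}\|a_m\|\operatorname{sign}\ip{a_m}{s_i}$. The estimate is
\[
\sqrt{\frac\pi2}\,\frac\rho{n_\eta}\sum_{i=1}^{n_\eta}\chi_is_i .
\]

$\bullet$ \textbf{Full vectors.} Each device rounds $a_m$ to accuracy $\sqrt\beta\|u-v\|/\eta$, and the server averages the results.
\end{definition}

Any known upper bound can replace $\df(\eta)$, here and in Theorem~\ref{th:upper}. The first estimate may use far fewer than $d$ bits in total, so its error can be much longer than the vector it estimates. But this error is spread over all directions, and the resolvent responds to only $\df(\eta)$ of them.

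\begin{lemma}\label{lem:Q}
The error $\xi=Q_\eta(u,v)-D(u)+D(v)$ has mean zero. For all $x\in\R^d$ and $t>0$,
\begin{equation}\label{eq:Q}
-\E\ip\xi{J_\eta(x-t\eta\xi)}\le\frac{t\beta}\eta\sqn{u-v}.
\end{equation}
\end{lemma}

Our main result is the following.

\begin{theorem}\label{th:upper}
Let Assumptions~\ref{as:L}--\ref{as:delta} hold and let $0<\varepsilon\le\frac12$. Algorithm~\ref{alg} with the parameters \eqref{eq:par} and $K=\lceil\frac3\gamma\log\frac2\varepsilon\rceil$ gives $\E\sqn{z^K-z^*}\le\varepsilon R^2$. It uses $O(\ell\frac\delta\mu\log\frac1\varepsilon)$ rounds. After $O(Md\log(2+\frac\zeta{\mu R}))$ bits for initialization, all devices together send
\[
O\left(\ell^3\left[Md+\frac\delta\mu+\frac1\mu\max_{0\le j\le j_*}\min\Big\{\eta_j\delta^2\df(\eta_j),\frac{Md}{\eta_j}\Big\}\right]\log\frac1\varepsilon\right)\ \text{bits}.
\]
\end{theorem}

The lemma and the theorem are proved in Appendix~\ref{app:upper}. Since $\df\le d$, the minimum is at most $d\sqrt M\delta$. Under Assumption~\ref{as:bar} it is also at most $d\delta^2/\bar\mu$. Put
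\[
\mu_*=\max\{\bar\mu,\delta/\sqrt M\}.
\]

\begin{corollary}\label{cor}
Let Assumption~\ref{as:bar} also hold, with $\bar\mu\le d\delta$ (decrease $\bar\mu$ if necessary). Then the total number of bits after initialization is
\[
O\left(\ell^3\,d\left[M+\frac{\delta^2}{\mu\mu_*}\right]\log\frac1\varepsilon\right).
\]
\end{corollary}

In high dimension, only the factor $\ell^3$ can be removed from this rate.

\begin{theorem}\label{th:lower}
There are absolute constants $c,C>0$ with the following property. Let $M\ge3$, $d\ge2$ and $d\ge C\frac{\mu_*}\mu\log d$. Consider all problems with affine $F_m$ and $g=0$ that satisfy Assumptions~\ref{as:mu}--\ref{as:bar}, $\|z^*\|\le1$ and $\max_m\|D_m(0)\|\le\mu$. Suppose that for every $\varepsilon\in(0,\frac12]$ some protocol with at most $B\log\frac1\varepsilon$ bits achieves $\E\sqn{\hat z-z^*}\le\varepsilon$ on each of them. Then
\[
B\ge c\,d\left[M+\frac{\delta^2}{\mu\mu_*}\right].
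\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. The theorem concerns the coefficient of $\log\frac1\varepsilon$ over the whole class. It is not a statement about each operator or each fixed accuracy.

\smallskip\noindent
\textbf{Discussion in terms of compression.} Without similarity we have $\delta\sim L$. If also $\bar\mu\sim L$, the total cost is $\tilde O(d[M+L/\mu])$, against $\tilde O(d[M+\sqrt ML/\mu])$ for \texttt{MASHA}. The term with the condition number no longer grows with the number of devices. By Corollary~\ref{cor}, the $\sqrt M$ rate can be necessary only when $\bar\mu=\tilde O(\delta/\sqrt M)$.

\smallskip\noindent
\textbf{Discussion in terms of data similarity.} In earlier methods the cost is linear in $\delta$. Here similarity acts twice. It reduces the number of rounds to $\tilde O(\delta/\mu)$. It also shortens them: apart from line~\ref{ln:sync}, an average round carries $\tilde O(d\delta/\mu_*)$ bits from all devices together. The cost is therefore quadratic in $\delta$ as long as $\delta\le\sqrt M\bar\mu$.

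\section{Bilinear problems}

The experiments of \cite{bg} use random games of the form
\begin{equation}\label{eq:bil}
f_m(x,y)=x^\top A_my+p_m^\top x+q_m^\top y+\tfrac\mu2\sqn x-\tfrac\mu2\sqn y,\qquad x,y\in\R^n.
\end{equation}
We treat this family analytically and report no numerical experiments.

\begin{proposition}\label{prop}
Let $n\ge4$ and $\frac1M\sum_mA_m=A_0+\sigma G/\sqrt n$, where $A_0$ is any fixed matrix and $G$ has independent standard Gaussian entries. For $p\in(0,1)$, with probability at least $1-p$ the problem \eqref{eq:bil} satisfies Assumption~\ref{as:bar} with $\bar\mu=\max\{\mu,c\,p\sigma/\log n\}$, where $c>0$ is an absolute constant.
\end{proposition}

The proof is in Appendix~\ref{app:prop}. Only the average matrix has to be random. It can be split among the devices in any $\delta$-related way. For a Gaussian matrix we have $\sigma\sim L$, provided $\mu\lesssim\sigma$. If moreover $L/d\le\delta\sim L/\sqrt b$, a device sends on average
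\[
\tilde O\Big(1+\frac1{Mb}\cdot\frac L\mu\Big)
\]
bits per coordinate. The factor $1/\sqrt{Mb}$ of \cite{bg} has become $1/(Mb)$.

\section{Conclusion}

We have determined, up to logarithms, the optimal communication rate for high-dimensional strongly monotone variational inequalities as a function of $M$, $\delta$, $\mu$ and the mean monotonicity $\bar\mu$. The known $\sqrt M$ rate is the case $\bar\mu\le\delta/\sqrt M$, and there our method brings no gain. Above this threshold the leading term falls in proportion to $1/\bar\mu$. We leave open the logarithmic factors, adaptation to an unknown $\bar\mu$, and compression of the broadcasts.

\begin{thebibliography}{99}
\bibitem{apsss} Aizenman, M., Peled, R., Schenker, J., Shamis, M., Sodin, S.: Matrix regularizing effects of Gaussian perturbations. Commun. Contemp. Math. 19 (2017)
\bibitem{am} Alacaoglu, A., Malitsky, Y.: Stochastic variance reduction for variational inequality methods. COLT (2022)
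\bibitem{ak} Alistarh, D., Korhonen, J.H.: Towards tight communication lower bounds for distributed optimisation. NeurIPS (2021)
\bibitem{qsgd} Alistarh, D., Grubic, D., Li, J., Tomioka, R., Vojnovic, M.: QSGD: Communication-efficient SGD via gradient quantization and encoding. NeurIPS (2017)
\bibitem{bc} Bauschke, H.H., Combettes, P.L.: Convex Analysis and Monotone Operator Theory in Hilbert Spaces. Springer (2017)
\bibitem{bg} Beznosikov, A., Gasnikov, A.: Compression and data similarity: Combination of two techniques for communication-efficient solving of distributed variational inequalities. arXiv:2206.09446 (2022)
\bibitem{masha} Beznosikov, A., Richt\'arik, P., Diskin, M., Ryabinin, M., Gasnikov, A.: Distributed methods with compressed communication for solving variational inequalities, with theoretical guarantees. arXiv:2110.03313 (2021)
\bibitem{smmds} Beznosikov, A., Scutari, G., Rogozin, A., Gasnikov, A.: Distributed saddle-point problems under data similarity. NeurIPS (2021)
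\bibitem{pillars} Beznosikov, A., Tak\'a\v c, M., Gasnikov, A.: Similarity, compression and local steps: Three pillars of efficient communications for distributed variational inequalities. arXiv:2302.07615 (2023)
\bibitem{bch} Bobkov, S.G., Chistyakov, G.P.: Entropy power inequality for the R\'enyi entropy. IEEE Trans. Inf. Theory 61 (2015)
\bibitem{look} Chavdarova, T., Pagliardini, M., Stich, S.U., Fleuret, F., Jaggi, M.: Taming GANs with Lookahead-minmax. ICLR (2021)
\bibitem{childs} Childs, A.M.: Quantum lower bounds for convex optimization and real matrix-vector query problems. arXiv:2609.05679 (2026)
\bibitem{fp} Facchinei, F., Pang, J.S.: Finite-Dimensional Variational Inequalities and Complementarity Problems. Springer (2003)
\bibitem{gidel} Gidel, G., Berard, H., Vignoud, G., Vincent, P., Lacoste-Julien, S.: A variational inequality perspective on generative adversarial networks. ICLR (2019)
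\bibitem{hkpv} Hough, J.B., Krishnapur, M., Peres, Y., Vir\'ag, B.: Determinantal processes and independence. Probab. Surv. 3 (2006)
\bibitem{janson} Janson, S.: Gaussian Hilbert Spaces. Cambridge University Press (1997)
\bibitem{korp} Korpelevich, G.M.: The extragradient method for finding saddle points and other problems. Ekonomika i Mat. Metody 12 (1976)
\bibitem{pd} Philippenko, C., Dieuleveut, A.: Compressed and distributed least-squares regression: Convergence rates with applications to federated learning. JMLR 25 (2024)
\bibitem{pv} Plan, Y., Vershynin, R.: Robust 1-bit compressed sensing and sparse logistic regression: A convex programming approach. IEEE Trans. Inf. Theory 59 (2013)
\bibitem{sst} Sankar, A., Spielman, D.A., Teng, S.H.: Smoothed analysis of the condition numbers and growth factors of matrices. SIAM J. Matrix Anal. Appl. 28 (2006)
\bibitem{dane} Shamir, O., Srebro, N., Zhang, T.: Communication-efficient distributed optimization using an approximate Newton-type method. ICML (2014)
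\bibitem{stein} Stein, C.M.: Estimation of the mean of a multivariate normal distribution. Ann. Statist. 9 (1981)
\bibitem{permk} Szlendak, R., Tyurin, A., Richt\'arik, P.: Permutation compressors for provably faster distributed nonconvex optimization. ICLR (2022)
\bibitem{tv} Tao, T., Vu, V.: Random matrices: Universality of ESDs and the circular law. Ann. Probab. 38 (2010)
\bibitem{tl} Tsitsiklis, J.N., Luo, Z.Q.: Communication complexity of convex optimization. J. Complexity 3 (1987)
\bibitem{yar} Yarotsky, D.: Corner gradient descent. arXiv:2504.12519 (2025)
\bibitem{core} Yue, P., et al.: CORE: Common random reconstruction for distributed optimization with provable low communication complexity. arXiv preprint (2023)
\bibitem{snvrg} Zhou, D., Xu, P., Gu, Q.: Stochastic nested variance reduction for nonconvex optimization. NeurIPS (2018)
\bibitem{svogs} Zhou, Q., Ye, H., Luo, L.: Near-optimal distributed minimax optimization under the second-order similarity. arXiv:2405.16126 (2024)
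\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{th:upper}}\label{app:upper}

All maps in the algorithm are Lipschitz, so all random vectors below have finite second moments.

\begin{proof}[of Lemma~\ref{lem:Q}]
For full vectors, $\E\xi=0$ and $J_\eta$ is nonexpansive. The left side of \eqref{eq:Q} thus equals $\E\ip\xi{J_\eta(x)-J_\eta(x-t\eta\xi)}\le t\eta\E\sqn\xi$, which gives the claim.

For signs, let $X=\chi_1s_1$. Since $\E[s_1\operatorname{sign}\ip a{s_1}]=\sqrt{2/\pi}\,a/\|a\|$ for $a\ne0$,
\[
\bar x:=\E X=\sqrt{2/\pi}\,(D(u)-D(v))/\rho .
\]
Hence $\E\xi=0$ and $\sqn{\bar x}\le2/\pi$. As $X\in\{\pm s_1\}$, the density of $X$ is at most twice the standard Gaussian density. Let $Y\sim\mathcal N(\bar x,\Sigma)$, where $\Sigma=I+rr^\top$ and $r$ is a unit vector parallel to $\bar x$. The standard Gaussian density is at most $\sqrt2e^{\sqn{\bar x}/2}<2$ times the density of $Y$.

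Let $\Phi$ be monotone and Lipschitz, with $\tr\nabla\Phi\le q$ almost everywhere. The function $y\mapsto\ip{y-\bar x}{\Phi(y)-\Phi(\bar x)}$ is nonnegative. Comparing densities and using Stein's identity, we get
\[
\E\ip{X-\bar x}{\Phi(X)}\le4\,\E\ip{Y-\bar x}{\Phi(Y)-\Phi(\bar x)}=4\,\E\tr(\Sigma\nabla\Phi(Y))\le8q.
\]
The last step uses $\Sigma\preceq2I$ and $\nabla\Phi+\nabla\Phi^\top\succeq0$.

Now $\xi=\lambda\sum_i(\chi_is_i-\bar x)$ with $\lambda=\sqrt{\pi/2}\,\rho/n_\eta$. With the other summands fixed, $-J_\eta(x-t\eta\xi)$ is a monotone function of $\chi_is_i$, for which we can take $q=t\eta\lambda\df(\eta)$. Summing over $i$ bounds the left side of \eqref{eq:Q} by
\[
8n_\eta t\eta\lambda^2\df(\eta)=\frac{16\pi t\eta\delta^2\df(\eta)}{n_\eta}\sqn{u-v}\le\frac{t\beta}\eta\sqn{u-v}.
\]
\qed
\end{proof}

The next lemma says that a call at level $j$ obeys a proximal point inequality with step $\eta_j$. Only the error that the call inherits appears in it. The errors created inside the call have been absorbed.

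\begin{lemma}\label{lem:key}
Fix $j,w,h$. Put $\eta=\eta_j$, $c=h-D(w)$ and $w^+=\Step(j,w,h)$. There is a random point $\bar z$ such that for all $y$ and all $a\in T(y)$,
\begin{multline}\label{eq:key}
\E\Big[\sqn{w^+-y}+2\eta\ip{a+c}{\bar z-y}+\eta\mu\sqn{\bar z-y}\\
+\gamma\sqn{w^+-w}+\gamma\sqn{\bar z-w}\Big]\le\sqn{w-y}.
\end{multline}
\end{lemma}

\begin{proof}
We use induction on $j$.

\emph{Level zero.} Let $\xi_i$ be the error of $Q_\eta(u_i,u_{i-1})$, and put
\[
c_i=h_i-D(u_i)=c+\xi_1+\dots+\xi_i,\qquad y_i=J_\eta(w-\eta c_i),\qquad\bar z=y_\ell .
\]
Since $F_1=F-D$, the definition of $u_{i+1}$ can be rewritten as
\[
u_{i+1}=J_\eta\big(w-\eta c_i+\eta[D(u_{i+1})-D(u_i)]\big).
\]
Therefore $\|u_{i+1}-y_i\|\le\frac1{16}\|u_{i+1}-u_i\|$. Let $r_i^2=\E\sqn{u_{i+1}-u_i}$. By \eqref{eq:firm} and \eqref{eq:Q} with $t=1$,
\[
\E\sqn{y_i-y_{i-1}}\le-\eta\,\E\ip{\xi_i}{y_i-y_{i-1}}\le\beta r_{i-1}^2 .
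\]
The triangle inequality gives $r_i\le\frac1{16}(r_i+r_{i-1})+\sqrt\beta\,r_{i-1}$, and so $r_i\le8^{-i}r_0$. It follows that
\begin{equation}\label{eq:sizes}
\E\sqn{w^+-\bar z}\le\frac{64^{-\ell}r_0^2}{256},\qquad
\E\sqn{w^+-w},\ \E\sqn{\bar z-w}\in\Big[\frac{25}{36}r_0^2,\frac{49}{36}r_0^2\Big].
\end{equation}

Next we bound $S_i=-\E\ip{\xi_i+\dots+\xi_\ell}{\bar z}$, where $S_{\ell+1}=0$. Let $y_i'=J_\eta(w-\eta c_{i-1}-(1+\ell)\eta\xi_i)$. Monotonicity of $J_\eta$ gives
\[
\ip{\ell\xi_i-\xi_{i+1}-\dots-\xi_\ell}{\bar z-y_i'}\ge0.
\]
The later errors have mean zero given $y_i'$. Taking expectations and using \eqref{eq:Q},
\[
S_i\le\Big(1+\frac1\ell\Big)S_{i+1}-\E\ip{\xi_i}{y_i'}\le\Big(1+\frac1\ell\Big)S_{i+1}+\frac{(1+\ell)\beta}\eta r_{i-1}^2 .
\]
Hence $2\eta S_1\le2e(1+\ell)\beta\sum_ir_i^2\le0.01r_0^2$.

We have $(w-\bar z)/\eta-c_\ell\in T(\bar z)$, so strong monotonicity gives
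\[
(1+2\eta\mu)\sqn{\bar z-y}+\sqn{\bar z-w}+2\eta\ip{a+c_\ell}{\bar z-y}\le\sqn{w-y}.
\]
Also $\sqn{w^+-y}\le(1+\eta\mu)\sqn{\bar z-y}+(1+\frac1{\eta\mu})\sqn{w^+-\bar z}$. Thus \eqref{eq:key} follows if
\[
\gamma\E\big[\sqn{w^+-w}+\sqn{\bar z-w}\big]+\Big(1+\frac1{\eta\mu}\Big)\E\sqn{w^+-\bar z}+2\eta S_1\le\E\sqn{\bar z-w}.
\]
Here $\gamma\le\frac1{32}$ and $1+\frac1{\eta\mu}\le9\cdot2^\ell$. By \eqref{eq:sizes}, the left side is at most $0.11r_0^2$ and the right side is at least $0.69r_0^2$.

\emph{From level $j-1$ to level $j$.} In this part write $\eta=\eta_{j-1}$. Let $\xi$ be the error of $Q_\eta(w_1,w)$. The two inner calls inherit the errors $c$ and $c+\xi$. Let $\bar z_1,\bar z_2$ be their points from the induction hypothesis, and let $\bar z=(\bar z_1+\bar z_2)/2$.

We first bound the correlation of $\xi$ with $\bar z_2$. To do so we compare the second call with an exact step in which the error is exaggerated. Put $\Lambda=4/\gamma$ and
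\[
y'=J_\eta\big(w_1-\eta c-(1+\Lambda)\eta\xi\big),\qquad
a'=\frac{w_1-y'}\eta-c-(1+\Lambda)\xi\in T(y').
\]
This pair is determined before the second call starts. So we may apply \eqref{eq:key} to that call conditionally, with $(y',a')$. Dropping nonnegative terms,
\[
\E\big[2\ip{w_1-y'}{\bar z_2-y'}-2\eta\Lambda\ip\xi{\bar z_2-y'}\big]\le\E\sqn{w_1-y'}.
\]
Now $2\ip{w_1-y'}{\bar z_2-y'}\ge\sqn{w_1-y'}-\sqn{\bar z_2-w_1}$. Using \eqref{eq:Q} with $t=1+\Lambda$, and $2(1+\Lambda)\beta\le\gamma/4$, we obtain
\begin{align}
-2\eta\,\E\ip\xi{\bar z_2}&\le\frac1\Lambda\E\sqn{\bar z_2-w_1}-2\eta\,\E\ip\xi{y'}\notag\\
&\le\frac\gamma4\E\sqn{\bar z_2-w_1}+\frac\gamma4\E\sqn{w_1-w}.\label{eq:corr}
\end{align}

Next add the inequalities \eqref{eq:key} for the two calls with the given pair $(y,a)$. By $\E\xi=0$, \eqref{eq:corr} and convexity of the squared norm,
\begin{equation}\label{eq:two}
\E\big[\sqn{w_2-y}+4\eta\ip{a+c}{\bar z-y}+2\eta\mu\sqn{\bar z-y}+\gamma W\big]\le\sqn{w-y},
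\end{equation}
where $W=\sqn{\bar z_1-w}+\frac34\sqn{\bar z_2-w_1}+\frac34\sqn{w_1-w}$. The three vectors in $W$ sum to $2(\bar z-w)$. By Cauchy--Schwarz,
\[
W\ge\tfrac{12}{11}\sqn{\bar z-w}\ge(1+\gamma)\sqn{\bar z-w}.
\]
Finally, $w^+=(w_2+\gamma w)/(1+\gamma)$ satisfies the identity
\[
\sqn{w^+-y}+\gamma\sqn{w^+-w}=\frac{\sqn{w_2-y}+\gamma\sqn{w-y}}{1+\gamma}.
\]
Add $\gamma\sqn{w-y}$ to both sides of \eqref{eq:two} and divide by $1+\gamma$. This gives \eqref{eq:key} with the step $2\eta/(1+\gamma)=\eta_j$.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{th:upper}]
Since $(1+\gamma)^\ell\le2$ and $2^\ell\ge2\delta/\mu$, we have $j_*\le\ell$. Also
\[
\gamma\le\eta_{j_*}\mu\le4\gamma .
\]
The upper bound follows from minimality if $j_*>0$, and from $\ell\le2\delta/\mu$ if $j_*=0$.

\emph{Convergence.} At iteration $k$ we have $\|v_m-D_m(z^k)\|\le\omega_k$, so the top call inherits an error with $\|c\|\le\omega_k$. Apply \eqref{eq:key} with $\eta=\eta_{j_*}$, $y=z^*$ and $a=0$. We use
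\begin{gather*}
-2\eta\ip c{\bar z-z^*}\le\frac{\eta\mu}2\sqn{\bar z-z^*}+\frac{8\gamma\omega_k^2}{\mu^2},\\
\frac12\sqn{\bar z-z^*}+\sqn{\bar z-z^k}\ge\frac13\sqn{z^k-z^*}.
\end{gather*}
Conditionally on the past, this gives
\[
\E\big[\sqn{z^{k+1}-z^*}+\gamma\sqn{z^{k+1}-z^k}\big]\le\Big(1-\frac\gamma3\Big)\sqn{z^k-z^*}+\frac{8\gamma\omega_k^2}{\mu^2}.
\]
The update of $\omega_k$ gives $16\omega_{k+1}^2\le\omega_k^2+\mu^2\sqn{z^{k+1}-z^k}$. So the Lyapunov function
\[
\Psi^k=\sqn{z^k-z^*}+16\gamma\omega_k^2/\mu^2
\]
satisfies $\E\Psi^{k+1}\le(1-\gamma/3)\E\Psi^k$. As $\Psi^0\le2R^2$, we get $\E\Psi^K\le\varepsilon R^2$.

\emph{Communication.} The vector in line~\ref{ln:sync} has norm at most $12(\delta/\mu)\omega_{k+1}$. This line therefore costs $O(\ell Md)$ bits per iteration and $O(\ell^2Md\log\frac1\varepsilon)$ in total.

One iteration makes $2^{j_*-j}\le2\eta_{j_*}/\eta_j\le8\gamma/(\mu\eta_j)$ calls at level $j$. So the whole run uses $Q_{\eta_j}$ at most $O(\frac1{\mu\eta_j}\log\frac1\varepsilon)$ times for $j\ge1$, and $O(\frac\ell{\mu\eta_0}\log\frac1\varepsilon)$ times for $j=0$. Each use takes one round and
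\[
O\big(1+\ell^2\min\{\eta_j^2\delta^2\df(\eta_j),Md\}\big)
\]
bits. Summing over $j\le j_*\le\ell$ proves both estimates.
\qed
\end{proof}

\section{Proof of Theorem~\ref{th:lower}}\label{app:lower}

We construct a polynomial $\psi$ of a Gaussian matrix. It is correlated with the solution of a linear system (Lemma~\ref{lem:cor}), but with no function of a short transcript (Lemma~\ref{lem:short}). Below, ``large'' means larger than an absolute constant.

A GUE matrix is a Hermitian $n\times n$ matrix with density proportional to $e^{-\tr H^2/2}$. It is a standard Gaussian vector in a real space of dimension $n^2$. For a polynomial $P$ in the entries, its Wick version is $\widehat P(H)=\E_{H'}P(H+\ii H')$, where $H'$ is an independent GUE matrix. Gaussian integration by parts \cite{janson} gives
\begin{equation}\label{eq:wick}
\E[\widehat P(H)f(H)]=\E[(P(\partial)f)(H)],\qquad\partial_{ab}=\partial/\partial H_{ba}.
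\end{equation}
We use this when $f$ is a polynomial or an entry of a resolvent. Let $\Delta_{IJ}$ be the minor with rows $I$ and columns $J$. By \eqref{eq:wick}, the $\widehat\Delta_{IJ}$ of a given order $s$ are orthogonal, with $\E|\widehat\Delta_{IJ}|^2=s!$. In particular, $\psi=\widehat{\det}/\sqrt{n!}$ has $\E|\psi|^2=1$.

\begin{lemma}\label{lem:cor}
Let $n\ge2$, $\lambda>0$ and $U=(\lambda I+\ii H)^{-1}$. Then
\[
|\E[\psi(H)U_{11}]|\ge n^{-2}e^{-2\lambda\sqrt n}.
\]
\end{lemma}

\begin{proof}
We have $\partial_{ab}U_{xy}=-\ii U_{xb}U_{ay}$. Summing over permutations $\pi$ and $\tau$,
\[
\det(\partial)U_{11}=(-\ii)^n\sum_\pi\sum_\tau\operatorname{sgn}(\tau)\,U_{1,\tau(\pi_1)}U_{\pi_1,\tau(\pi_2)}\cdots U_{\pi_{n-1},\tau(\pi_n)}U_{\pi_n,1}.
\]
The inner sum is $U_{\pi_n,1}$ times a determinant made of the rows $1,\pi_1,\dots,\pi_{n-1}$ of $U$. It vanishes unless $\pi_n=1$, and then the rows are permuted by an $n$-cycle. Thus $\det(\partial)U_{11}=-\ii^n(n-1)!\,U_{11}\det U$.

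By symmetry, $\E[U_{11}\det U]=-\frac1n\frac d{d\lambda}\E\det U$. Moreover,
\[
\E\det U=\pi^{-n}\int_{\mathbb C^n}\E e^{-v^*(\lambda I+\ii H)v}\,dv=\frac1{(n-1)!}\int_0^\infty t^{n-1}e^{-\lambda t-t^2/2}\,dt,
\]
because $v^*Hv\sim\mathcal N(0,\|v\|^4)$. With \eqref{eq:wick} this gives
\[
|\E[\psi U_{11}]|=\frac1{n\sqrt{n!}}\int_0^\infty t^ne^{-\lambda t-t^2/2}\,dt .
\]
Let $I_n=\int_0^\infty t^ne^{-t^2/2}dt$. From $I_{n+2}=(n+1)I_n$ we get $I_nI_{n+1}=n!\sqrt{\pi/2}$ and, by Cauchy--Schwarz, $I_{n+1}\le\sqrt{n+1}\,I_n$. So $I_n^2\ge n!/\sqrt{n+1}$. By Jensen's inequality the last integral is at least $I_ne^{-\lambda\sqrt{n+1}}$.
\qed
\end{proof}

\begin{lemma}\label{lem:minor}
There is an absolute constant $\theta\in(0,1)$ such that the following holds for large $n$. Let $\nu$ be a measure of mass at most one whose density with respect to the GUE law is at most $e^{\theta^3n^2}$. Then for $0\le s\le n$,
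\[
\sum_{|I|=|J|=s}\Big|\int\widehat\Delta_{IJ}\,d\nu\Big|^2\le2^s\,s!\,e^{n/50}.
\]
\end{lemma}

\begin{proof}
Let $\Gamma$ have independent standard complex Gaussian entries and columns $x_1,\dots,x_n$. Let $f=\sum f_{IJ}\Delta_{IJ}(\Gamma)$ be a combination of minors of order $s$ with $\sum|f_{IJ}|^2=1$. We bound its moments by revealing one column at a time.

Once $x_1,\dots,x_j$ are fixed, $f=\sum_{J\subseteq\{j+1,\dots,n\}}f^j_J\big((x_i)_{i\in J}\big)$, where $f^j_J$ is an alternating $|J|$-form. These forms satisfy
\[
f^j_J=f^{j-1}_J+f^{j-1}_{\{j\}\cup J}(x_j,\cdot).
\]
Give a form the Euclidean norm of its coefficients on increasing multi-indices. For a $t$-form $\varphi$ we have $\|\varphi(x,\cdot)\|\le\|x\|\|\varphi\|$, by unitary invariance, and $\E\sqn{\varphi(x_j,\cdot)}=t\sqn\varphi$. For an integer $r\ge1$ put
\[
W_j^2=\sum_J\frac{(|J|+r)!}{r!}\sqn{f_J^j},\qquad\text{so that}\quad W_0^2=s!\binom{s+r}r,\quad W_n=|f|.
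\]
Given the earlier columns, the two facts above show that $\E W_j^2\le W_{j-1}^2$ and that $W_j$ is $(W_{j-1}/\sqrt r)$-Lipschitz in $x_j$. Gaussian concentration and $u^p\le e^{p(u-1)}$ then give $\E W_j^p\le W_{j-1}^pe^{p^2/(4r)}$ for $p\ge1$. Consequently,
\[
(\E|f|^p)^{1/p}\le W_0\,e^{np/(4r)}.
\]

If $H,H'$ are independent GUE matrices, then $(H+\ii H')/\sqrt2$ has the law of $\Gamma$. So H\"older's inequality gives
\[
\Big|\int\sum f_{IJ}\widehat\Delta_{IJ}\,d\nu\Big|\le2^{s/2}e^{\theta^3n^2/p}\,W_0\,e^{np/(4r)}.
\]
Take $p=\theta^2n$ and $r=\lceil\theta n\rceil$. The right side is at most $2^{s/2}\sqrt{s!}\,e^{\theta n(2+\log(2e/\theta))}$. For small $\theta$ the last factor is at most $e^{n/100}$. Maximizing over $(f_{IJ})$ finishes the proof.
\qed
\end{proof}

\begin{lemma}\label{lem:short}
There is an absolute constant $c_0>0$ such that the following holds for large $n$. Let $2N$ devices hold independent GUE matrices $G_m$, let all other inputs be fixed, and let $H=(2N)^{-1/2}\sum_mG_m$. If a protocol sends at most $c_0Nn^2$ bits and outputs $Z\in\mathbb C$ with $|Z|\le1$, then $|\E[\psi(H)Z]|\le e^{-n/20}$.
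\end{lemma}

\begin{proof}
We may fix the randomness of the protocol. Each transcript then corresponds to a product set, whose factors have Gaussian measures $\alpha_m$. Split the devices into two groups of $N$. Let $X$ and $Y$ be the group sums divided by $\sqrt N$, so that $H=(X+Y)/\sqrt2$. Given the transcript, $X$ and $Y$ are independent, with densities $f_X$ and $f_Y$. Let $\phi$ be the GUE density. We first show that the event
\[
\mathcal G=\big\{f_X(X)\le e^{\theta^3n^2}\phi(X),\ \ f_Y(Y)\le e^{\theta^3n^2}\phi(Y)\big\}
\]
fails with probability $e^{-\Omega(n^2)}$.

Put $t=\theta^3/3$, $c_0=t^2/4$ and $h_0=\frac{n^2}2\log(2\pi e)$. Let $h(f)=-\frac1t\log\int f^{1+t}$ be the R\'enyi entropy. The inequality of Bobkov and Chistyakov \cite{bch} states that independent vectors $V_m\in\R^k$ with densities satisfy
\[
e^{2h(\sum_mV_m)/k}\ge e^{-1}(1+t)^{1/t}\sum_me^{2h(V_m)/k}.
\]
The constant here is at least $e^{-t/2}$. Direct integration gives $h(\phi)\ge h_0-tn^2/4$.

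Transcripts with $\prod_m\alpha_m<e^{-c_0Nn^2}$ have total probability at most $(2/e)^{c_0Nn^2}$. Consider any other transcript. The conditional density of $G_m$ is at most $\phi/\alpha_m$, so its entropy is at least $h(\phi)-\frac2t\log\frac1{\alpha_m}$. The cited inequality, the AM--GM inequality and scaling give
\[
h(f_X)\ge h(\phi)-\frac{tn^2}4-\frac{2c_0n^2}t\ge h_0-tn^2 .
\]
By Markov's inequality, $f_X(X)\le e^{-h_0+2tn^2}$ except with conditional probability $e^{-t^2n^2}$. By the $\chi^2$ tail bound, $\phi(X)\ge e^{-h_0-tn^2}$ except with unconditional probability $e^{-t^2n^2/2}$. The same holds for $Y$, which proves the claim about $\mathcal G$.

The Laplace expansion of the determinant of a sum gives $\psi=\sum_{s=0}^n\psi_s$, where
\[
\psi_s=\frac{2^{-n/2}}{\sqrt{n!}}\sum_{|I|=|J|=s}\pm\widehat\Delta_{IJ}(X)\,\widehat\Delta_{I^cJ^c}(Y),\qquad\E|\psi_s|^2=2^{-n}\binom ns .
\]
If $|s-n/2|>n/4$, Hoeffding's inequality gives $|\E[\psi_sZ]|\le e^{-n/16}$. Otherwise $\binom ns\ge2^{n/2}$. Given the transcript, $Z$ is constant, and the law of $(X,Y)$ restricted to $\mathcal G$ is a product of two measures as in Lemma~\ref{lem:minor}. By Cauchy--Schwarz,
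\[
|\E[\psi_sZ]|\le\binom ns^{-1/2}e^{n/50}+\mathbb P(\mathcal G^c)^{1/2}\le e^{-n/16}.
\]
Summing over $s$ proves the lemma.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{th:lower}]
\emph{The term $Md$.} Take $F_m(z)=\bar\mu z-p_m$, where $p_1=0$ and the other $p_m$ are independent and uniform in the ball of radius $\mu$. These problems belong to the class. Fix the randomness of the protocol so that its average squared error is at most $\varepsilon$. Given the transcript, the $p_m$ are independent. Their expected conditional variances therefore sum to at most $M^2\bar\mu^2\varepsilon$. By the Gaussian maximum entropy bound, the transcript carries at least $\frac d2\log\frac1\varepsilon-O(1)$ nats about each random $p_m$, where $O(1)$ does not depend on $\varepsilon$. The sum of these mutual informations is at most the length of the transcript. Letting $\varepsilon\to0$ gives $B\ge(M-1)d/2$.

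\emph{The hard instance.} Let $N=\lfloor(M-1)/2\rfloor\ge M/4$ and
\[
\sigma=\frac{\delta\sqrt{2N}}{8M}\in\Big[\frac\delta{12\sqrt M},\frac\delta{8\sqrt M}\Big].
\]
If $\sigma<100\mu$, then $\delta^2/(\mu\mu_*)\le1200M$ and we are done. Otherwise, with an absolute constant $C_1\ge1$ specified below, put
\[
n=\Big\lfloor\frac{d\sigma}{20C_1\mu_*}\Big\rfloor,\qquad q=\frac{\mu n}\sigma,\qquad\lambda=\frac q{\sqrt n},\qquad\varepsilon=e^{-10q}.
\]
Then $2n\le d$. If $C$ is large, then $q$ is large and $3\log n\le q\le n/100$.

Give independent GUE matrices $G_m$ to $2N$ devices other than the server. Let $\tilde G_m=G_m$ if $\|G_m\|\le4\sqrt n$. Let $\tilde G_m=0$ otherwise, and also on the remaining devices. On $\R^d=\mathbb C^n\oplus\R^{d-2n}$ define
\[
F_m(z,z')=\Big(\mu z+\frac{\ii\delta}{8\sqrt n}\tilde G_mz-\mu e_1,\ 2\bar\mu z'\Big).
\]
Assumptions~\ref{as:mu} and \ref{as:delta} hold, and $D_m(0)=0$. With $\tilde H=(2N)^{-1/2}\sum_m\tilde G_m$, the solution is $z^*=(\lambda(\lambda I+\ii\tilde H)^{-1}e_1,0)$, and $\|z^*\|\le1$.

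Let $H$ be as in Lemma~\ref{lem:short}. The matrices $G_m-\tilde G_m$ are independent and centered. Since $\E\|G_m\|=(2+o(1))\sqrt n$, Gaussian concentration gives
\begin{equation}\label{eq:trunc}
\lambda^{-2}\E\|H-\tilde H\|_F^2=\lambda^{-2}\E\big[\|G_m\|_F^2;\ \|G_m\|>4\sqrt n\big]\le ne^{-n/2}\le\varepsilon .
\end{equation}

\emph{Checking Assumption~\ref{as:bar}.} The number $\mathcal N(u)$ of eigenvalues of $H$ in $[-u,u]$ has mean at most $C_0u\sqrt n$, for an absolute $C_0$ \cite{apsss}. The GUE spectrum is a determinantal process, so $\mathcal N(u)$ is distributed as a sum of independent Bernoulli variables \cite{hkpv}. Hence
\[
\mathbb P\big(\mathcal N(u)>(2C_0+10)u\sqrt n\big)\le e^{-10u\sqrt n}.
\]
Put $C_1=4(2C_0+10)$. Take a union bound over $u=\lambda,2\lambda,4\lambda,\dots$, and use \eqref{eq:trunc} to ensure $\|H-\tilde H\|\le\lambda$. With probability at least $1-3\varepsilon$, for every $u\ge\lambda$ at most $C_1u\sqrt n$ of the eigenvalues $h_i$ of $\tilde H$ lie in $[-u,u]$.

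On this event, summation over dyadic intervals gives $\sum_ix/(x^2+h_i^2)\le5C_1\sqrt n$ for all $x\ge\lambda$. With $x=(\mu+\eta^{-1})\sqrt n/\sigma$, the equality in \eqref{eq:harm} yields
\[
\eta\df(\eta)\le\frac{2\sqrt n}\sigma\sum_i\frac x{x^2+h_i^2}+\frac d{2\bar\mu}\le\frac{10C_1n}\sigma+\frac d{2\bar\mu}\le\frac d{\bar\mu}.
\]
So the instance belongs to the class with probability at least $1-3\varepsilon$.

\emph{Counting bits.} Run the protocol for accuracy $\varepsilon$. Let $Z$ be the first complex coordinate of its output, projected onto the unit disc. Then $\E|Z-z_1^*|^2\le13\varepsilon$. The resolvent identity and \eqref{eq:trunc} give $\E|z_1^*-\lambda U_{11}|^2\le\varepsilon$. By Lemma~\ref{lem:cor} and $\E|\psi|^2=1$,
\[
|\E[\psi Z]|\ge\lambda n^{-2}e^{-2q}-5e^{-5q}\ge e^{-3q}-5e^{-5q}>e^{-4q}>e^{-n/20}.
\]
Lemma~\ref{lem:short} now forces $10qB>c_0Nn^2$. Therefore
\[
B\ge\frac{c_0Nn\sigma}{10\mu}=\Omega\Big(\frac{Md\sigma^2}{\mu\mu_*}\Big)=\Omega\Big(\frac{d\delta^2}{\mu\mu_*}\Big).
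\]
\qed
\end{proof}

\section{Proof of Proposition~\ref{prop}}\label{app:prop}

Let $s_1\le\dots\le s_n$ be the singular values of $A_0+\sigma G/\sqrt n$. The Jacobian of $F$ has the eigenvalues $\mu\pm\ii s_i$. By \eqref{eq:harm}, it suffices to show that $\sum_i1/s_i=O(n\log n/(p\sigma))$ with probability at least $1-p$.

We follow an argument of \cite{tv}. For $2\le j\le n/2$, delete $j$ rows of the matrix. By interlacing, the remaining matrix has at least $j$ singular values that do not exceed $s_{2j}$. The sum of its inverse squared singular values equals $\sum_i\rho_i^{-2}$, where $\rho_i$ is the distance from its $i$-th row to the span of its other rows.

Given the other rows, $\rho_i$ is the norm of a shifted Gaussian vector in dimension $j+1$ with covariance $(\sigma^2/n)I$. Hence $\E\rho_i^{-2}\le n/(\sigma^2(j-1))$. It follows that
\[
\E s_{2j}^{-2}\le\frac{n^2}{\sigma^2j(j-1)},\qquad\text{and so}\qquad\E\sum_{i\ge4}\frac1{s_i}=O\Big(\frac{n\log n}\sigma\Big).
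\]
For the three smallest values we use the bound $\mathbb P(1/s_1\ge x)\le2.35\,n/(x\sigma)$ of \cite{sst}. Markov's inequality completes the proof. \qed

\end{document}
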